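\documentclass[a4paper,onecolumn,11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\pmb{X}}
\newcommand{\bg}{\pmb{g}}
\newcommand{\bb}{\pmb{\beta}}

\begin{document}

\title{Identifying Cheaters in Coded Computation\\ without Extra Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Kruglik and Kiah evaluate several polynomials on private data from $K$ worker responses. By doubling the work, they detect wrong results without further responses, but they do not find out who cheated. We ask what naming the cheaters costs when the master knows only the degrees of the polynomials, the largest being $D\ge2$, and each worker evaluates every polynomial $c$ times. We give a one-round scheme, secure against $T$ colluding workers, in which any $K+2-c$ responses that are not all from the coalition can be checked, even when they are too few to decode. As a result, $n\ge K$ responses identify up to $A\le T$ cheaters whenever $n+c\ge K+A+2$, with error $O(1/q)$ over a field of size $q$.

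We also prove lower bounds for inputs of dimension above $cT$ and error vanishing with $q$, allowing arbitrary encoders and decoders. For a single evaluation and sufficiently many workers, both thresholds are exactly optimal, the second for $A<T$. For $\ell$ evaluations, under the same conditions, they are optimal to within $D(\ell-1)$. Finally, for a single evaluation and fixed $D$, naming $T$ cheaters from $K$ responses takes $c=\Theta(T)$ for every number of workers.
\end{abstract}

\begin{IEEEkeywords}
distributed computing, verifiability, cheater identification, privacy, lower bounds
\end{IEEEkeywords}

\section{Introduction}

A Master Node that hands a large computation to Worker Nodes has to plan for three kinds of misbehavior. \textit{Stragglers} answer late, \textit{colluding} workers pool their shares to learn about the data, and \textit{adversarial} workers return wrong values. \textit{Lagrange Coded Computing} (LCC)~\cite{lcc} handles all three when one polynomial is evaluated on a batch of inputs. Kim, Kruglik and Kiah~\cite{kkk} extended it to several polynomials, using weighted sums related to those in~\cite{csa,glcc}. In their Scheme~4, the responses form a Reed--Solomon codeword, and any $K$ correct responses give all the results, where $K$ is the dimension of the code.

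The same authors showed that wrong results can be \emph{detected} without waiting for more workers. Their Scheme~4A repeats the computation on secretly scaled inputs, which doubles the work. Their Scheme~4B is a cheaper alternative for square matrices. As they point out, neither scheme tells the Master Node which workers cheated. After a failed check, it therefore does not know which responses to keep or which workers to stop using. This leads to our question. \emph{If twice the work buys detection from $K$ responses, how much work buys the names of the cheaters?}

Existing approaches to $A$ cheaters rely on other resources.
\begin{itemize}[leftmargin=*]
\item \textit{More responses}: Reed--Solomon decoding locates $A$ errors among $K+2A$ responses~\cite{lcc,kkk}.
\item \textit{Access to the function}: For matrix products, the Master Node can check each response with Freivalds' algorithm~\cite{hofmeister,avcc}. For general polynomials, it can list-decode and then prune the list by evaluating the polynomial itself. This costs about one extra response per cheater~\cite{ldcc}.
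\item \textit{Generic compilers}: In private information retrieval, one extra server per cheater suffices if a small failure probability is allowed~\cite{ekn22,ekn24}. These compilers run a basic protocol many times, with an overhead that grows with the number of servers.
\end{itemize}

In this paper, the Master Node knows only the degrees of the polynomials, and each worker evaluates each polynomial $c$ times. We replace the univariate sharing polynomials of Scheme~4 by bivariate ones and give each worker $c$ points on a secret line. One linear equation then checks any $K+2-c$ responses, provided that one of them comes from outside the coalition. For $c\ge3$, this is fewer responses than the scheme needs for decoding. It follows that $A$ cheaters can be named from $n\ge K$ responses as soon as
\begin{equation}\label{eq:main}
n+c\ \ge\ K+A+2 .
\end{equation}
Thus one more evaluation per worker replaces one more response, and $c=A+2$ needs no extra responses. We then show that~\eqref{eq:main} is also necessary for vanishing error when there is one input, of large dimension, there are sufficiently many workers, and $A$ is below the collusion threshold.

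Several of our tools are known. Secret evaluation points are used to verify results in~\cite{zhangwang,twoserver}, and the case $c=1$ of our scheme is a direct use of that idea. Bivariate sharing with pairwise checks goes back to~\cite{bgw}. Our checking equation is an instance of the Euler--Jacobi, or Cayley--Bacharach, relation~\cite{egh}. Our lower bounds start from the familiar device of multiplying $D$ linear forms that vanish on different groups of workers (see~\cite{biw} for a closely related argument). The new difficulty is that the cheaters must compute the values of this product without seeing those groups. To our knowledge, the tradeoff~\eqref{eq:main} and the lower bounds on $c$ are new.

Section~\ref{sec:prelim} gives the model and summarizes the results. Section~\ref{sec:scheme} describes the scheme, and Section~\ref{sec:verif} uses it for verification and identification. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:num} compares costs on an example.

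\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$. Throughout, $\FF$ is a field with $q$ elements, and $\UU,\VV$ are nonzero finite-dimensional vector spaces over $\FF$. Degree means total degree, and a \emph{form} is a homogeneous polynomial. The coordinatewise product of vectors is denoted by $*$. We use the Schwartz--Zippel lemma~\cite{schwartz}: a nonzero polynomial of degree $k$ vanishes on at most a fraction $k/q$ of its domain.

\subsection{Problem Formulation}

The task is that of~\cite{kkk}. For each $j\in[L]$, there is a polynomial $\psi_j:\UU^{s_j}\to\VV$ of degree at most $D_j$, and there are inputs $\bX^{(j)}_1,\ldots,\bX^{(j)}_{\ell_j}\in\UU^{s_j}$. The Master Node holds the inputs and wants the $\ell=\sum_j\ell_j$ values $\psi_j(\bX^{(j)}_a)$. It has private links to $d$ Worker Nodes, of which up to $T\ge1$ collude. We assume that $D\triangleq\max_jD_j\ge2$. The recovery threshold of Scheme~4 is
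\[
K\triangleq\max_{j\in[L]}\{D_j(\ell_j+T-1)+\ell-\ell_j\}+1 .
\]
It satisfies
\begin{equation}\label{eq:K}
2T+1\ \le\ DT+1\ \le\ K\ \le\ DT+1+D(\ell-1).
\end{equation}

In a \emph{$c$-fold scheme}, the \emph{task} of worker $i$ consists of a point $Y_{i,t,j}\in\UU^{s_j}$ and a weight $\gamma_{i,t,j}\in\FF$ for each $t\in[c]$ and $j\in[L]$. Its correct response is
\[
\Big(\sum_{j\in[L]}\gamma_{i,t,j}\,\psi_j(Y_{i,t,j})\Big)_{t\in[c]}\in\VV^c .
\]
The tasks may be any randomized function of the inputs. The decisions of the Master Node may be any function of the inputs, its own randomness and the responses. The Master Node has no other access to the $\psi_j$, and all guarantees must hold for all inputs and all polynomials of the given degrees. Scheme~4 is $1$-fold, and Scheme~4A applied to homogeneous polynomials is $2$-fold. Scheme~4B uses the structure of matrix products and lies outside this model.

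A \emph{coalition} is a set $\cT$ of at most $T$ workers, fixed before the encoding. It sees the tasks of its members and chooses their responses. All other workers respond correctly if they respond at all. A \emph{cheater} is a worker whose response is not the correct one. We consider the following properties, the last three with an error probability $\varepsilon$.
\begin{itemize}[leftmargin=*]
\item \textit{$T$-Secure}: The distribution of the tasks of any $T$ workers does not depend on the inputs.
\item \textit{$n$-Recoverable}: Correct responses from any $n$ workers yield all $\ell$ values, except with probability $\varepsilon$.
\item \textit{$V$-Verifiable}: Every set $S$ of $V\ge2$ workers has a test that reads only the responses from $S$. The test rejects correct responses with probability at most $\varepsilon$. For every coalition that does not contain $S$, the probability that $S$ includes a cheater and passes is at most $\varepsilon$.
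\item \textit{$(n,A)$-Identifying}: For every set $R$ of $n$ workers and every coalition, the following holds except with probability $\varepsilon$. From the responses of $R$, the Master Node outputs the exact set of cheaters in $R$ if there are at most $A$ of them, and outputs $\bot$ otherwise.
\end{itemize}
No test can work when the coalition contains $S$, since its members can answer for different polynomials. The symbol $\bot$ covers the situation, central to~\cite{kkk}, in which the number of cheaters exceeds the design value $A$.

\subsection{Our Contributions}

For every $c\ge1$, we construct a $T$-secure, $K$-recoverable $c$-fold scheme. With error $O(1/q)$, it is $V$-verifiable whenever $V+c\ge K+2$. It is also $(n,A)$-identifying whenever $n\ge K$, $A\le T$ and~\eqref{eq:main} holds (Theorems~\ref{thm:scheme}--\ref{thm:ident}). The identification procedure searches over sets of at most $A$ workers. With a larger $c=O(A)$, up to $A$ cheaters can be found in polynomial time (Theorem~\ref{thm:fast} and Remark~\ref{rem:fast}).

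Our lower bounds assume that a polynomial of degree $D$ has inputs of dimension above $cT$. They apply to all $T$-secure $c$-fold schemes whose error tends to zero as $q$ grows, with the other parameters fixed.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\ell=1$, $n\ge K$ and $d\ge n(3D^2T)^{c+2}$. An $n$-recoverable scheme can be $V$-verifiable \emph{if and only if} $V+c\ge K+2$. For $A<T$, it can be $(n,A)$-identifying \emph{if and only if}~\eqref{eq:main} holds. For $A=T$, the bounds differ by one. For general $\ell$, each gap grows by at most $D(\ell-1)$. These statements follow from the construction, Theorem~\ref{thm:exact} and~\eqref{eq:K}.
\item Let $\ell=1$ and let $d\ge K$ be arbitrary. The least $c$ for which a $K$-recoverable scheme can be $(K,T)$-identifying lies between $T/(8D^2(D+1))$ and $T+2$ (Theorems~\ref{thm:ident} and~\ref{thm:anyd}).
\end{enumerate}

\section{Coded Computation Scheme}\label{sec:scheme}

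We call our construction the \emph{plane scheme}. Let $d\ge K$ and $q>cd+\ell$. Fix distinct public elements $w_1=0,w_2,\ldots,w_c$ of $\FF$. Also fix $\ell$ distinct public elements $\beta^{(j)}_a$, one for each input. Let $\bb$ be the set of all of them, let $\bb_j=\{\beta^{(j)}_a:a\in[\ell_j]\}$, and put $\gamma_j(z)=\prod_{\beta\in\bb\setminus\bb_j}(z-\beta)$.

The Master Node assigns to worker $i$ a secret pair $(a_i,b_i)\in\FF^2$. This pair defines a line and $c$ points on it:
\[
\lambda_i(z,w)=z-a_i-b_iw,\qquad z_{i,t}=a_i+b_iw_t,\qquad Q_{i,t}=(z_{i,t},w_t).
\]
The $d$ pairs are chosen uniformly at random subject to
\begin{equation}\label{eq:adm}
a_i\notin\bb\quad\text{and}\quad\lambda_k(Q_{i,t})=z_{i,t}-z_{k,t}\neq0\qquad\text{for all }i\ne k\text{ and }t\in[c].
\end{equation}
Once the other lines and $b_k$ are fixed, these conditions exclude fewer than $cd+\ell$ values of $a_k$. Hence, given the other lines, $(a_k,b_k)$ is uniform on a set of at least $q(q-cd-\ell)$ pairs.

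Independently of the lines and of one another, the Master Node draws sharing polynomials $F_1,\ldots,F_L$ in the variables $z,w$. The polynomial $F_j$ has coefficients in $\UU^{s_j}$ and is uniform subject to
\[
\deg F_j\le\ell_j+T-1,\qquad F_j\big(\beta^{(j)}_a,0\big)=\bX^{(j)}_a\quad\text{for all }a\in[\ell_j].
\]
Worker $i$ receives the points $F_j(Q_{i,t})$ and the weights $\gamma_j(z_{i,t})$. Its correct response is therefore $(H(Q_{i,t}))_{t\in[c]}$, where
\begin{equation}\label{eq:H}
H(z,w)=\sum_{j\in[L]}\gamma_j(z)\,\psi_j(F_j(z,w)),\qquad\deg H\le K-1 .
\end{equation}
On the row $w=0$, this is Scheme~4 with evaluation points $a_i$.

\begin{theorem}[Plane Scheme]\label{thm:scheme}
The plane scheme is $T$-secure, and it is $K$-recoverable with zero error. Its costs are as follows.
\begin{itemize}[leftmargin=*]
\item Upload: $c\sum_js_j$ elements of $\UU$ and $cL$ scalars per worker.
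\item Download: $c$ elements of $\VV$ per response.
\item Worker computation: $c$ times that of Scheme~4.
\end{itemize}
\end{theorem}
\begin{proof}
The costs follow from the description.

\noindent\textit{Recovery.} The first components of $K$ correct responses are the values of $H(z,0)$ at $K$ distinct points, so they determine $H(z,0)$. We have $H(\beta^{(j)}_a,0)=\gamma_j(\beta^{(j)}_a)\psi_j(\bX^{(j)}_a)$, and the scalar factor is nonzero.

\noindent\textit{Security.} Fix the lines and a set $\cT$ of $T$ workers, and let $\lambda=\prod_{i\in\cT}\lambda_i$. By~\eqref{eq:adm}, $\lambda(\beta,0)\ne0$ for all $\beta\in\bb$. Given two choices of inputs, choose $g_j(z)$ of degree below $\ell_j$ such that the value of $\lambda g_j$ at each $(\beta^{(j)}_a,0)$ is the difference of the corresponding inputs. Then $F_j\mapsto F_j+\lambda g_j$ is a bijection between the sharing polynomials for the two choices. It leaves the tasks of $\cT$ unchanged.
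\end{proof}

\section{Response Verification}\label{sec:verif}

Let $\rho_{i,t}=H(Q_{i,t})+e_{i,t}$ be the values that the Master Node receives. We begin with the smallest case.

\begin{example}
Let $\ell=T=1$ and $D=2$, so that $K=3$, and take $c=3$. With $\beta^{(1)}_1=0$, the sharing polynomial is $\bX+z\pmb{Z}_1+w\pmb{Z}_2$, and $H$ is quadratic. If workers $i$ and $k$ respond correctly, then the three quotients
\[
\frac{\rho_{i,t}-\rho_{k,t}}{z_{i,t}-z_{k,t}},\qquad t\in[3],
\]
are the values at $w_1,w_2,w_3$ of a polynomial of degree at most one. The Master Node can test this with only two responses. A cheater does not know the other worker's line and is unlikely to preserve the relation. Among three responses, it is exposed as the common member of the two failing pairs.
\end{example}

\subsection{Checking a Set of Responses}

For a set $S$ of workers, $i\in S$ and $t\in[c]$, define
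\[
\theta^S_{i,t}=\Big(\prod_{t'\in[c]\setminus\{t\}}(w_t-w_{t'})\prod_{k\in S\setminus\{i\}}\lambda_k(Q_{i,t})\Big)^{-1}.
\]
We say that $S$ \emph{passes} if
\begin{equation}\label{eq:test}
\sum_{i\in S}\sum_{t\in[c]}\theta^S_{i,t}\,\rho_{i,t}=0 .
\end{equation}
The test rests on the following case of the Euler--Jacobi relation, for which we include a short proof.

\begin{proposition}\label{prop:ej}
If $P(z,w)$ has degree at most $|S|+c-3$, then $\sum_{i\in S}\sum_{t\in[c]}\theta^S_{i,t}P(Q_{i,t})=0$.
\end{proposition}
\begin{proof}
For distinct $x_1,\ldots,x_m$, the standard divided difference identity reads
\begin{equation}\label{eq:dd}
\sum_{i\in[m]}\frac{x_i^u}{\prod_{k\ne i}(x_i-x_k)}=\sigma_{u-m+1}(x_1,\ldots,x_m).
\end{equation}
Here $\sigma_r$ is the complete homogeneous symmetric polynomial of degree $r$, and $\sigma_r=0$ for $r<0$. By linearity, we may take $P=z^uw^v$. Summing over $i$ first, we obtain
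\[
\sum_{t\in[c]}\frac{g(w_t)}{\prod_{t'\ne t}(w_t-w_{t'})},\qquad\text{where}\quad g(w)=w^v\,\sigma_{u-|S|+1}\big((a_i+b_iw)_{i\in S}\big).
\]
Either $g=0$ or $\deg g\le u+v-|S|+1\le c-2$. So this sum vanishes by~\eqref{eq:dd} with $m=c$.
\end{proof}

\begin{theorem}[Verification]\label{thm:verif}
In the plane scheme, let $|S|\ge K+2-c$. If $S$ contains no cheater, then it passes. For every coalition $\cT$ that does not contain $S$, the probability that $S$ includes a cheater and passes is at most
\[
\frac{c\,|\cT|}{q-cd-\ell}.
\]
This bound holds even if $\cT$ has more than $T$ members and knows the inputs.
\end{theorem}
\begin{proof}
By~\eqref{eq:H}, $\deg H\le|S|+c-3$. So Proposition~\ref{prop:ej} shows that the left side of~\eqref{eq:test} equals $\sum\theta^S_{i,t}e_{i,t}$. This proves the first claim.

Choose $k\in S\setminus\cT$. Condition on the $F_j$, on all lines other than $\lambda_k$, and on the randomness of the coalition. This fixes every $e_{i,t}$. If $S$ includes a cheater, choose a coordinate of $\VV$ in which some error from $S$ is nonzero. Let $E$ be the set of pairs $(i,t)\in S\times[c]$ whose error is nonzero in that coordinate. If $S$ passes, then
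\[
\sum_{(i,t)\in E}\frac{e'_{i,t}}{z_{i,t}-a_k-b_kw_t}=0,
\]
where the $e'_{i,t}$ are nonzero scalars fixed by the conditioning.

The points $Q_{i,t}$ are distinct, so the denominators are pairwise non-proportional polynomials of degree one in $(a_k,b_k)$. After we clear denominators, any given denominator divides every term but one. The result is therefore a nonzero polynomial, of degree below $|E|\le c|\cT|$. It has at most $c|\cT|q$ zeros, while $(a_k,b_k)$ is uniform on at least $q(q-cd-\ell)$ pairs.
\end{proof}

The same proof applies if the coalition chooses $S$ after seeing its tasks. One first conditions on its view, which fixes $S$, and then chooses $k$.

\subsection{Identifying the Cheaters}

Given responses from a set $R$, the Master Node outputs a smallest $B\subseteq R$ such that $|B|\le A$ and $R\setminus B$ passes. If there is no such set, it outputs $\bot$.

\begin{theorem}[Identification]\label{thm:ident}
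Let $A\le T$, $K\le n\le d$ and $n+c\ge K+A+2$. Then the plane scheme is $(n,A)$-identifying with error
\[
\frac{cT}{q-cd-\ell}\sum_{a=0}^A\binom na=O(1/q).
\]
\end{theorem}
\begin{proof}
Each tested set has at least $n-A\ge K+2-c$ members. By~\eqref{eq:K}, we also have $n-A\ge K-T>T$, so no tested set lies inside the coalition. Apply Theorem~\ref{thm:verif} and a union bound. Except with the stated probability, a tested set $R\setminus B$ passes exactly when $B$ contains every cheater in $R$. In that event, the output is correct.
\end{proof}

Taking $c=A+2$ names up to $A$ cheaters from $K$ responses. The Master Node must still replace their responses before it decodes. Taking $c=2$, which is the workload of Scheme~4A, names them from $K+A$ responses, and the remaining responses give the results.

\subsection{Identification in Polynomial Time}

With $A$ further evaluations per worker, the search over $B$ can be replaced by linear algebra, in the manner of Peterson's decoder~\cite{peterson}. The Master Node first applies one uniformly random linear map $\VV\to\FF$ to all received values, so we now treat $\rho_{i,t}$ and $e_{i,t}$ as scalars. Let $\mathcal P$ be the space of polynomials in $z,w$ of degree at most $A$. The Master Node computes the kernel $\mathcal K$ of the bilinear form
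\begin{equation}\label{eq:bil}
\langle G,G'\rangle=\sum_{i\in R}\sum_{t\in[c]}\theta^R_{i,t}\,\rho_{i,t}\,G(Q_{i,t})\,G'(Q_{i,t}),\qquad G,G'\in\mathcal P .
\end{equation}
This is a linear system in $\binom{A+2}{2}$ unknowns. It accuses worker $i\in R$ if one of the points $Q_{i,t}$ is a common zero of $\mathcal K$.

\begin{theorem}[Efficient Identification]\label{thm:fast}
Let $|R|=n$ and $m=A+c$. Suppose that $n+c\ge K+2A+2$, $n\ge T+m$ and $q>m(cd+\ell)$. If at most $A$ workers in $R$ cheat, then the accused workers are exactly these cheaters, except with probability
\[
\frac Aq+\frac{mcA}{q-m(cd+\ell)}.
\]
\end{theorem}
\begin{proof}
Except with probability $A/q$, every cheater in $R$ still has a nonzero error after the random map. Assume this, and let $E$ be the set of points $Q_{i,t}$ with $i\in R$ and $e_{i,t}\ne0$. Since $\deg(HGG')\le K-1+2A\le n+c-3$, Proposition~\ref{prop:ej} lets us replace $\rho_{i,t}$ by $e_{i,t}$ in~\eqref{eq:bil}.

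It suffices to show that
\begin{equation}\label{eq:ker}
\mathcal K=\{G\in\mathcal P:\ G\text{ vanishes on }E\}.
\end{equation}
Indeed, every cheater is then accused. Moreover, $\mathcal K$ then contains the product of the $\lambda_i$ of the cheaters in $R$, which by~\eqref{eq:adm} vanishes at no point of any other worker.

Equation~\eqref{eq:ker} is clear if $E$ is empty. Otherwise, let the rows of a matrix $M$ be a basis of the image of $\mathcal P$ in $\FF^E$. Then~\eqref{eq:ker} holds if
\[
\Delta=\det\big(M\operatorname{diag}(\theta^R_Qe_Q)_{Q\in E}\,M^{\mathsf T}\big)\ne0 .
\]
Choose $m$ workers in $R\setminus\cT$, and condition on all randomness except their lines. Let $\pi$ be the product of their polynomials $\lambda_k$. Then $\theta^R_Qe_Q=e'_Q/\pi(Q)$ with fixed $e'_Q\ne0$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:cb}
\Delta\prod_{Q\in E}\pi(Q)=\sum_I\det(M_I)^2\prod_{Q\in I}e'_Q\prod_{Q\in E\setminus I}\pi(Q),
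\end{equation}
where $I$ runs over the column bases of $M$. The right side is a polynomial of degree at most $mcA$ in the $2m$ parameters of the chosen lines.

We claim that this polynomial is nonzero. If the coefficient of $z$ in each chosen $\lambda_k$ is also made a variable, then~\eqref{eq:cb} is homogeneous in the three coefficients of each $\lambda_k$. So it suffices to obtain a nonzero value by substituting arbitrary polynomials of degree at most one, with coefficients in $\FF[\tau]$. Number the cheaters in $R$ as $1,\ldots,A'$, where $A'\le A$. For the $m$ factors of $\pi$, substitute
\[
\lambda_i+\tau^{ci}\quad(i\in[A']),\qquad w-w_t+\tau^t\quad(t\in[c]),
\]
and the constant $1$ for any that remain. Then $\pi(Q_{i,t})$ vanishes at $\tau=0$ to order exactly $ci+t$, and these orders are distinct. A matroid with distinct weights has a unique basis of maximum weight. Hence exactly one term of~\eqref{eq:cb} has the lowest order in $\tau$, and the claim follows.

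The $2m$ parameters are uniform on a subset of $\FF^{2m}$ of density at least $1-m(cd+\ell)/q$. The Schwartz--Zippel lemma completes the proof.
\end{proof}

\begin{remark}\label{rem:fast}
Let $n=K$ and $1\le A\le T$. If $K\ge T+3A+2$, then Theorem~\ref{thm:fast} applies with $c=2A+2$. Otherwise, \eqref{eq:K} gives $K\le6A+1$, and we take $c=K$, so that every pair of workers can be tested. Except with probability $O(1/q)$, a cheater passes with at most $T-1$ partners. Any other worker passes with at least $K-1-A\ge T$ partners. In both cases, up to $A$ cheaters are found in polynomial time with $c\le6A+1$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section, we consider an arbitrary $T$-secure $c$-fold scheme that is $n$-recoverable with error $\varepsilon\le1/8$. Choose $j$ with $D_j=D$, and identify $\UU^{s_j}$ with $\FF^s$. We assume throughout that
\begin{equation}\label{eq:assume}
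s>cT\qquad\text{and}\qquad q\ge4\binom dT .
\end{equation}

Let $x=\bX^{(j)}_1$ be uniform in $\FF^s$. Let $\psi_j$ be a fixed nonzero vector of $\VV$ times an independent, uniformly random form $\psi$ of degree $D$. Set all other inputs and polynomials to zero. The guarantees of the scheme hold in particular on average over these choices.

Put $y_{i,t}=Y_{i,t,j}$ if $\gamma_{i,t,j}\ne0$, and $y_{i,t}=0$ otherwise. We call $Y_i=(y_{i,1},\ldots,y_{i,c})$ the \emph{points} of worker $i$. Up to nonzero factors known to the worker and the Master Node, its correct response is
\[
\psi(Y_i)\triangleq(\psi(y_{i,1}),\ldots,\psi(y_{i,c}))\in\FF^c .
\]
A form \emph{vanishes on} a set of workers if it vanishes at all their points. Define
\[
N_i(S)=\{\phi(Y_i):\ \phi\text{ is a linear form that vanishes on }S\}\subseteq\FF^c .
\]
This subspace shrinks as $S$ grows, and it can be computed from the tasks of $S\cup\{i\}$.

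\subsection{Forgeries}

The \emph{state} consists of $x$ and all the randomness of the Master Node. Fix a set $R_0$ of $n$ workers. We call a state \emph{good} if the following hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item For every set of $T$ workers, some linear form vanishes on that set but not at $x$.
\item Every form of degree $D$ that vanishes on $R_0$ also vanishes at $x$.
\end{enumerate}

\begin{proposition}\label{prop:good}
The state is good with probability at least $1/2$.
\end{proposition}
\begin{proof}
The points of any $T$ workers are independent of $x$, so their span contains $x$ with probability at most $q^{cT-s}\le1/q$. By~\eqref{eq:assume}, (G1) fails with probability at most $1/4$. If (G2) fails, then $\psi(x)$ is uniform given the state and the correct responses from $R_0$. Recovery then fails with probability at least $1/2$. So (G2) fails with probability at most $2\varepsilon\le1/4$.
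\end{proof}

A \emph{forgery} consists of a worker $i$, disjoint sets $S$ and $C$ of other workers with $|C|\le T-1$, and a rule that computes a vector $\zeta\in\FF^c$ from the tasks of $C\cup\{i\}$. It \emph{succeeds} at a state if some form $\Phi$ of degree $D$ vanishes on $S$ and satisfies $\Phi(Y_i)=\zeta\ne0$. In the rules below, choices are made in a fixed order, and $\zeta=0$ if a required choice does not exist.

\begin{proposition}\label{prop:forge}
Suppose that some forgery succeeds with probability greater than $2\varepsilon$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $2\le V\le|S|+1$, then the scheme is not $V$-verifiable with error $\varepsilon$.
\item If some $B\subseteq C$ satisfies $|B|\le A$ and $|B|<n\le|S|+|B|+1$, then the scheme is not $(n,A)$-identifying with error $\varepsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose $\Phi$ as a function of the state, with $\Phi=0$ where the forgery does not succeed. Then $\psi+\Phi$ is again uniform and independent of the state. Consider two experiments with the same state. In the first, the polynomial is $\psi+\Phi$, and worker $i$ responds correctly. In the second, the polynomial is $\psi$, and the coalition $C\cup\{i\}$ makes worker $i$ respond with $\psi(Y_i)+\zeta$. In both, the workers in $S$ respond correctly. When the forgery succeeds, the responses from $S\cup\{i\}$ are the same in the two experiments, but $i$ is a cheater only in the second.

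For (a), test $i$ together with $V-1$ members of $S$. This set is not contained in the coalition. When the forgery succeeds, the test errs in one of the experiments. So one of its error probabilities exceeds $\varepsilon$.

For (b), let $R$ consist of $i$, the set $B$, and $n-|B|-1$ members of $S$. Let the workers in $B$ respond with zero in both experiments. In the first experiment, the correct output is a subset of $B$. In the second, when the forgery succeeds, it is either $\bot$ or a set containing $i$. Again one of the error probabilities exceeds $\varepsilon$.
\end{proof}

\subsection{The Exact Bound for Many Workers}

We build $\Phi$ as a product of $D$ linear forms, each vanishing on about $T$ workers. Suppose that we release one of these workers from one factor. Either we can use the new freedom to make the product vanish at one more point of worker $i$, or the factor's values do not depend on the released worker. The first case can occur at most $c-1$ times. In the second case, we can exchange workers one at a time until the coalition can compute the factor.

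\begin{theorem}[Exact Bound]\label{thm:exact}
Assume~\eqref{eq:assume}, and let
\[
n>T,\qquad d\ge n(3D^2T)^{c+2},\qquad\varepsilon<\tfrac14\,d^{-(D+1)T-1}.
\]
Consider a $T$-secure $c$-fold scheme that is $n$-recoverable with error $\varepsilon$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If it is $V$-verifiable with error $\varepsilon$, then $V+c\ge DT+3$.
\item If it is $(n,A)$-identifying with error $\varepsilon$ and $A<T$, then $n+c\ge DT+A+3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Gamma=n(3D^2T)^c$ and $m=(D+1)T\Gamma$. Since $d\ge n+Tm$, there are disjoint groups $G_1,\ldots,G_T$ of $m$ workers each, all outside $R_0$. A \emph{transversal} is a tuple $\bg=(g_1,\ldots,g_T)\in G_1\times\cdots\times G_T$. For $P\subseteq[T]$, write $\bg_P=\{g_u:u\in P\}$. Fix a good state.

\smallskip\noindent\textit{Choosing the factors.} Fix a transversal $\bg$. By (G1), some linear form $\phi$ vanishes on $\bg_{[T]}$ but not at $x$. Applying (G2) to $\phi^D$, we find $i\in R_0$ with $\phi(Y_i)\ne0$.

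Consider all choices of sets $P_1,\ldots,P_D\subseteq[T]$ and vectors $\nu_r\in N_i(\bg_{P_r})$ such that $\nu_1*\cdots*\nu_D\ne0$. Let $J\subseteq[c]$ be the support of this product. Take a choice that maximizes $\sum_r|P_r|-|J|$ and, subject to this, minimizes $|J|$. The choice $P_r=[T]$, $\nu_r=\phi(Y_i)$ has value at least $DT-c$. Since $|J|\ge1$, we get
\begin{equation}\label{eq:size}
\sum_{r\in[D]}|P_r|\ge DT-c+1 .
\end{equation}
Partition $[c]\setminus J$ into possibly empty sets $Z_1,\ldots,Z_D$ such that $\nu_r$ is zero on $Z_r$. For a set $W$ of workers, define
\[
\Lambda_r(W)=\{\nu|_J:\ \nu\in N_i(W),\ \nu|_{Z_r}=0\}\subseteq\FF^J .
\]
The space $\Lambda_r(\bg_{P_r})$ contains $\nu_r|_J$, which has no zero coordinate. We claim that
\begin{equation}\label{eq:flat}
\Lambda_r(\bg_{P_r\setminus\{u\}})=\Lambda_r(\bg_{P_r})\qquad\text{for all }r\in[D]\text{ and }u\in[T].
\end{equation}
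This is trivial if $u\notin P_r$, so let $u\in P_r$. The left side contains the right side. If they differ, then the left side has dimension at least two. It then contains a nonzero vector $\nu'|_J$ with a zero coordinate, where $\nu'\in N_i(\bg_{P_r\setminus\{u\}})$ is zero on $Z_r$. Replace $(P_r,\nu_r)$ by $(P_r\setminus\{u\},\nu')$. The support of the new product is a nonempty proper subset of $J$. So the value does not decrease while the support shrinks, which contradicts our choice. This proves~\eqref{eq:flat}.

\smallskip\noindent\textit{Exchanging workers.} Make one such choice for each transversal, and call $(i,P_1,\ldots,P_D,Z_1,\ldots,Z_D)$ its \emph{type}. At the fixed state, the type determines $J$ and the maps $W\mapsto\Lambda_r(W)$. By~\eqref{eq:size}, fewer than $c$ pairs $(r,u)$ have $u\notin P_r$. The number of types is therefore at most
\[
n\,(DT+1)^c(D+1)^c\le\Gamma .
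\]
By~\eqref{eq:flat}, two transversals of the same type that differ in one position have the same spaces $\Lambda_r(\bg_{P_r})$.

Some type is shared by a family of at least $m^T/\Gamma=(D+1)Tm^{T-1}$ transversals. A \emph{fiber} is a set of $m$ transversals obtained by fixing all positions but one. There are $Tm^{T-1}$ fibers. As long as some fiber contains between $1$ and $D$ members of the family, delete those members. Each fiber is used at most once, so at most $DTm^{T-1}$ members are deleted. The remaining family is nonempty, and it has at least $D+1$ members in every fiber that it meets.

Choose $\bg^0$ in this family. For $r=1,\ldots,D$, obtain $\bg^r$ from $\bg^{r-1}$ by changing its $T$ positions one at a time. At each step, we stay in the family and avoid the $r\le D$ workers that $\bg^0,\ldots,\bg^{r-1}$ use in that position. The transversals $\bg^0,\ldots,\bg^D$ are then pairwise disjoint, and they have the same type and the same spaces. Using~\eqref{eq:flat} once more, we get
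\begin{equation}\label{eq:visible}
\Lambda_r(\bg^r_{P_r})=\Lambda_r(\bg^0_{P_r})=\Lambda_r(\bg^0_{P_r\setminus\{T\}})\qquad\text{for all }r\in[D].
\end{equation}

\smallskip\noindent\textit{The forgery.} Let $S=\bigcup_{r\in[D]}\bg^r_{P_r}$ and $C=\bg^0_{[T-1]}$. Then $|C|=T-1$, and $|S|\ge DT-c+1$ by~\eqref{eq:size}. Given the type, the coalition $C\cup\{i\}$ can compute the last space in~\eqref{eq:visible} for each $r$. It picks in this space a vector $\mu_r$ with no zero coordinate. It sets $\zeta=\mu_1*\cdots*\mu_D$ on $J$ and $\zeta=0$ outside $J$.

By~\eqref{eq:visible}, there is a linear form $\phi_r$ that vanishes on $\bg^r_{P_r}$ and for which $\phi_r(Y_i)$ equals $\mu_r$ on $J$ and zero on $Z_r$. The product $\Phi=\phi_1\cdots\phi_D$ vanishes on $S$ and satisfies $\Phi(Y_i)=\zeta\ne0$. So the forgery succeeds at this state.

This forgery is specified by a type and $D+1$ transversals. It therefore belongs to a list of at most $\Gamma m^{(D+1)T}\le d^{(D+1)T+1}$ forgeries, and this list does not depend on the state. By Proposition~\ref{prop:good}, one member of the list succeeds with probability at least $\frac12d^{-(D+1)T-1}>2\varepsilon$.

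If $V+c\le DT+2$, then $V\le|S|+1$, and Proposition~\ref{prop:forge}(a) applies. If $A<T$ and $n+c\le DT+A+2$, choose $B\subseteq C$ with $|B|=A$. Then $|B|<n\le|S|+|B|+1$, and Proposition~\ref{prop:forge}(b) applies.
\end{proof}

An $(n,T)$-identifying scheme is also $(n,T-1)$-identifying. So for $A=T$, part~(b) gives $n+c\ge DT+T+2$.

\subsection{A Linear Bound for Any Number of Workers}

The previous proof needs many spare workers for the exchanges. When $d=DT+1$, there are none, and we use a combinatorial form of the Borsuk--Ulam theorem instead. A \emph{partial coloring} of a finite set $W$ assigns colors from $\ZZ_p$ to a nonempty subset of $W$. The following is a special case of Ziegler's $\ZZ_p$-Tucker lemma~\cite{ziegler}, in the form given by Meunier~\cite{meunier}.

\begin{lemma}\label{lem:tucker}
Let $p$ be prime. Suppose that each partial coloring of $W$ has a \emph{sign} in $\ZZ_p$ and a \emph{level} in $[M]$, with the following properties.
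\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Adding $h\in\ZZ_p$ to all colors adds $h$ to the sign and preserves the level.
\item If one partial coloring extends another of the same level, then they have the same sign.
\end{enumerate}
Then $M\ge|W|$.
\end{lemma}

\begin{theorem}[Any Number of Workers]\label{thm:anyd}
Assume~\eqref{eq:assume}, and let $d\ge n=DT+1$ and $\varepsilon<\frac14\,3^{-DT}$. If a $T$-secure $c$-fold scheme is $n$-recoverable and $(n,T)$-identifying with error $\varepsilon$, then
\[
c>\frac{T}{8D^2(D+1)} .
\]
\end{theorem}
\begin{proof}
Suppose otherwise. By Bertrand's postulate, there is a prime $p$ with $2D^2\le p\le4D^2$. Put $k=\lceil p/(D+1)\rceil$, so that $k\le(p+D)/(D+1)$. Then
\begin{equation}\label{eq:pk}
pc\le\frac{T}{2(D+1)}\qquad\text{and}\qquad\frac{kD}{p}\le1-\frac1{2(D+1)} .
\end{equation}
Fix $i\in R_0$ and let $W=R_0\setminus\{i\}$, so that $|W|=DT$. Fix a good state.

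\smallskip\noindent\textit{Nonzero spaces.} We have $N_i(S)\ne0$ whenever $S\subseteq W$ and $|S|\le T$. To see this, partition $W$ into $D$ sets of size $T$, the first of which contains $S$. Multiply the $D$ linear forms given by (G1). The product vanishes on $W$ but not at $x$. By (G2), it is nonzero at some point of worker $i$, and hence so is its first factor.

\smallskip\noindent\textit{Equal spaces.} For a partial coloring of $W$ and $g\in\ZZ_p$, let $S_g$ be the set of workers with a color in $\{g,g+1,\ldots,g+k-1\}$. We claim that some partial coloring leaves fewer than $pc$ workers uncolored and makes all the spaces $N_i(S_g)$ equal. Suppose not, and define signs and levels as follows.
\begin{itemize}[leftmargin=*]
\item If at most $DT-pc$ workers are colored, the level is their number, and the sign is the color of the first of them.
\item Otherwise, the tuple $(N_i(S_g))_{g\in\ZZ_p}$ is not constant. Hence $1\le\sum_g\dim N_i(S_g)\le pc-1$, and we let the level be $DT-pc+\sum_g\dim N_i(S_g)$. Since $p$ is prime, the $p$ cyclic shifts of a nonconstant tuple are distinct. Fix a representative $(U_g)_g$ of each class of cyclic shifts. The sign is the unique $h$ with $N_i(S_g)=U_{g-h}$ for all $g$.
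\end{itemize}
Adding $h$ to all colors replaces $S_g$ by $S_{g-h}$, so property (i) holds. For (ii), note that the two cases use disjoint ranges of levels. In the first case, an extension of the same level is the same coloring. In the second, an extension can only shrink each $N_i(S_g)$, so equal levels force equal tuples. All levels lie in $[DT-1]$, which contradicts Lemma~\ref{lem:tucker}. This proves the claim.

\smallskip\noindent\textit{The forgery.} Take a coloring as in the claim. Each colored worker lies in exactly $k$ of the sets $S_g$, so some $g$ has $|S_g|\le kDT/p$. Let $C$ consist of $S_g$ and the uncolored workers, and let $S=W\setminus C$. By~\eqref{eq:pk},
\[
|C|\le\frac{kDT}{p}+pc-1\le T-1 .
\]
The coalition $C\cup\{i\}$ picks a nonzero $\nu\in N_i(S_g)$ and sets $\zeta=\nu*\cdots*\nu$, with $D$ factors. For each $r\in[D]$, we have $\nu\in N_i(S_{g+rk})$. So some linear form $\phi_r$ vanishes on $S_{g+rk}$ and has $\phi_r(Y_i)=\nu$. These $D$ sets cover $S$, because $(D+1)k\ge p$. Hence $\Phi=\phi_1\cdots\phi_D$ shows that the forgery succeeds.

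The forgery is specified by the sets $S_g\subseteq C\subseteq W$, for which there are at most $3^{DT}$ choices. By Proposition~\ref{prop:good}, one choice succeeds with probability at least $\frac12\,3^{-DT}>2\varepsilon$. Proposition~\ref{prop:forge}(b) with $B=C$ now gives a contradiction.
\end{proof}

\section{Numerical Results}\label{sec:num}

We take the task used as an example in~\cite{kkk}, namely to compute $X_1^2$, $X_2^2$ and $X_1X_2+X_2X_3^2$ for square matrices $X_1,X_2,X_3$. Here $(D_1,\ell_1,s_1)=(2,2,1)$ and $(D_2,\ell_2,s_2)=(3,1,3)$. We allow $T=4$ colluding workers and design for $A=3$ cheaters, so that $K=15$. Table~\ref{tab} lists the costs given by~\cite{kkk} and by Theorems~\ref{thm:scheme} and~\ref{thm:ident}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Method & Responses & Upload & Download & Up to 3 cheaters & 4 cheaters\\
\hline
Scheme 4~\cite{kkk} & $21$ & $4d$ & $21$ & named, corrected & no guarantee\\
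\hline
Scheme 4A~\cite{kkk} & $21$ & $9d$ & $42$ & named, corrected & wrong results detected\\
\hline
Plane, $c=1$ & $19$ & $4d$ & $19$ & named, corrected & detected\\
\hline
Plane, $c=2$ & $18$ & $8d$ & $36$ & named, corrected & detected\\
\hline
Plane, $c=3$ & $17$ & $12d$ & $51$ & named & detected\\
\hline
Plane, $c=5$ & $15$ & $20d$ & $75$ & named & detected\\
\hline
\end{tabular}
\medskip
\caption{Costs for $T=4$ and $A=3$. Upload and download are counted in matrices, and scalar weights are omitted.}
\label{tab}
\end{table}

At the workload of Scheme~4A, the plane scheme tolerates three more stragglers and communicates less. With $c=5$, it names the cheaters from the $15$ responses that Scheme~4 needs when nobody cheats. These gains come with an error probability $O(1/q)$ and require private links. In contrast, Reed--Solomon decoding from $21$ responses corrects three errors with certainty.

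\section{Conclusion}

We showed that cheaters in the coded computation of multiple functions can be named without extra responses. In the plane scheme, each further evaluation per worker lowers the number of responses needed for a check by one. For a single input of large dimension and sufficiently many workers, no $c$-fold scheme with vanishing error has a lower verification threshold. The same holds for identification when $A<T$.

Our bounds leave a gap of one for $A=T$ and a further gap of at most $D(\ell-1)$ for batches. We also do not know whether the exact bound holds when there are few workers. In that regime, Theorem~\ref{thm:anyd} gives only the order of growth, for fixed $D$ and $A=T$.

\end{document}
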